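\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vz}{\boldsymbol{0}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm{W}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rk}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Minimal Packet Length for Packetized Predictive Control\\ under Bounded Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
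We consider packetized predictive control of a reachable single-input plant when
dropout bursts may outlast the buffer. Suppose that at most $L-1$ consecutive packets
are lost. Up to an explicit error term, the shortest packet length with which some
causal controller achieves asymptotic stability is the mean over frequency of
$\min\{D,L\}$, where $D$ is the group delay of the unstable poles. The error is
polylogarithmic in $L$ and the plant order if these poles are real or bounded away
from the unit circle. If they are real and positive with product $e^h$, every length
above $(2/\pi)\sqrt{2hL}$ suffices, and the constant is sharp over such plants as
$L\to\infty$.
\end{abstract}

\section{Packetized Predictive Control with a Short Buffer}
\label{sec:model}

The plant in this note is the single-input system
\begin{equation}
 \vx(k+1)=A\vx(k)+Bu(k),\qquad k=0,1,\dots,
\end{equation}
with $(A,B)$ real and reachable. We write $\lambda_1,\dots,\lambda_n$, $n\ge1$, for the
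eigenvalues of $A$ of modulus at least one, repeated by multiplicity, and call them the
\emph{unstable poles}. In packetized predictive control (PPC)
\cite{QueNes11,NagQue11,NQO12}, a packet $\vu=[u_0,\dots,u_{N-1}]^\top$ of tentative
inputs is sent over an erasure channel at every step. Let $0=k_0<k_1<\cdots$ be the
times at which packets arrive. If $\vu$ arrives at time $k_j$, then for
$0\le m<k_{j+1}-k_j$ the actuator applies
\begin{equation}
 \label{eq:buffer}
 u(k_j+m)=\begin{cases}u_m,& m<N,\\ 0,& m\ge N.\end{cases}
\end{equation}
This is the buffer of \cite{NagQue11}; see Remark~\ref{rem:hold} for one that holds its
last value. A dropout pattern is \emph{admissible} if $k_{j+1}-k_j\le L$ for all $j$,
that is, if at most $L-1$ packets are lost in a row.

A \emph{packet law} is any map that determines the packet at time $k$ from the states
and dropouts up to time $k$. It may be nonlinear, discontinuous and time-varying. It is
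\emph{stabilizing} if $\vx(k)\to\vz$ for every initial state and every admissible
pattern. It is \emph{exponentially stabilizing} if
$\|\vx(k)\|\le M\gamma^k\|\vx(0)\|$ with $M$ and $\gamma<1$ independent of both. A
\emph{linear law} is a static law $\vu=K\vx(k)$. Our object is
\[
 N^\star(L)\eq\min\{N\ge1:\ \text{some packet law of length $N$ is stabilizing}\}.
\]

\section{Minimal Packet Length for Asymptotic Stability}
\label{sec:main}

Nagahara, Quevedo and {\O}stergaard \cite[Theorem~2.1]{NQO12} obtain asymptotic
stability with packets computed by orthogonal matching pursuit (OMP), provided that a
packet covers the longest burst. Their theorem as printed allows $N$ consecutive
dropouts. The journal version \cite{NQO14} allows $N-1$, which means $N\ge L$, and
Section~\ref{sec:examples} shows that this is the correct reading. We ask how far the
requirement $N\ge L$ can be relaxed, by this or any other design.

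Sufficient conditions are known for outages longer than the buffer \cite{FenTes17}, and
for bounded dropouts without input prediction \cite{XioLam07}. The exact tests of
\cite{JunKunHee16} concern inputs chosen with knowledge of the whole dropout pattern.
For independent dropouts without a buffer, the mean-square threshold of linear control
depends on the product of the unstable poles \cite{Eli05}. None of these works
determines $N^\star(L)$.

The answer involves the group delay of the all-pass filter formed from the unstable
poles. Put
\begin{equation}
 \label{eq:nu}
 D(\theta)\eq\sum_{|\lambda_j|>1}\frac{|\lambda_j|^2-1}{|\lambda_j-e^{\ii\theta}|^2},
 \qquad
 \nu(L)\eq\frac1{2\pi}\int_{-\pi}^{\pi}\min\{D(\theta),L\}\,d\theta .
\end{equation}
The error term measures how much of the unit circle lies close to a pole. With
$R\eq n+L+2$, let
\[
 \rho(\theta)\eq\min\Bigl\{1,\ \max\bigl\{R^{-3},\ \min_j|\lambda_j-e^{\ii\theta}|\bigr\}\Bigr\},
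 \qquad
 J\eq\int_{-\pi}^{\pi}\frac{d\theta}{\rho(\theta)} .
\]
Throughout, $C$ denotes an absolute constant, which may change from line to line.

\begin{thm}[Minimal Packet Length]
\label{thm:main}
For every plant as in Section~\ref{sec:model} and every $L\ge1$,
\[
 \nu(L)-CJ\log^3R\ \le\ N^\star(L)\ \le\ \nu(L)+CJ\log R .
\]
The upper bound is achieved by an exponentially stabilizing linear law.
\end{thm}

If all $|\lambda_j|\ge1+\delta$ with $0<\delta\le1$, then $J\le2\pi/\delta$. If all
$\lambda_j$ are real, then $\rho(\theta)\ge\max\{R^{-3},|\sin\theta|\}$, so
$J\le C\log R$ however close the poles are to the circle. The error is polylogarithmic
in both cases. For general plants it can exceed $\nu(L)$, and
Section~\ref{sec:examples} shows that the factor $J$ is needed up to logarithms.

Thus, up to the error term, the rule $N=L$ can be improved by
$\frac1{2\pi}\int\max\{L-D,0\}\,d\theta$ entries and by no more. For non-oscillatory
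instability and long bursts, this is almost the entire packet.

\begin{cor}[Square-Root Law]
\label{cor:sqrt}
Suppose that all unstable poles are real and positive, and let
$h\eq\sum_j\log\lambda_j$. Whatever the plant order, every length
\[
 N>\frac2\pi\sqrt{2hL}
\]
admits an exponentially stabilizing linear law. For fixed $h>0$, the largest value of
$N^\star(L)$ over all such plants is $(1+o(1))\frac2\pi\sqrt{2hL}$ as $L\to\infty$.
\end{cor}

On these plants a long buffer therefore withstands bursts of about $\pi^2N^2/(8h)$
dropouts, in place of $N-1$. Our results concern the length of a packet. We make no
claim about its number of nonzero entries or about the size of transients.

We prepare the proofs with two reductions. First, split the spectrum of $A$ into two
disjoint conjugation-invariant sets. The plant becomes a direct sum of two reachable
subsystems with a common input. A stabilizing law for the plant gives one for either
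subsystem, because the controller can simulate the other. Conversely, if the state of
the unstable subsystem tends to zero (exponentially), then so does the input, and hence
so does the state of the stable subsystem. \emph{From now on we assume that $A$ has
characteristic polynomial $a(z)\eq\prod_{j=1}^n(z-\lambda_j)$.}

Every $N\ge\min\{n,L\}$ admits an exponentially stabilizing linear law. Indeed, take $F$
with $(A+BF)^n=0$ and send $u_m=F(A+BF)^m\vx(k)$; then $u(k)=F\vx(k)$ for all $k$.

Second, let $N<n$ and $d\eq n-N$. Only $d$ coordinates of the state matter. Let $c$ be
the row vector with $cA^tB=0$ for $0\le t\le n-2$ and $cA^{n-1}B=1$. For a polynomial
$\eta$ of degree less than $d$, put
\[
 \ell_{\vx}(\eta)\eq c\,\eta(A)A^N\vx .
\]
When a packet arrives at state $\vx$, let $\vx_m$ denote the state $m$ steps later if no
further packet is used.

\begin{lem}[Reduced Dynamics]
\label{lem:red}
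\leavevmode
\begin{enumerate}
\item For all $m\ge0$ and $\deg\eta<d$, we have $\ell_{\vx_m}(\eta)=c\,\eta(A)A^m\vx_N$.
\item Any values of $cA^t\vx_N$, $d\le t<n$, are produced by a unique packet. It depends
linearly on these values and on $\vx$.
\item A linear law under which $\ell_{\vx(k)}$ decays exponentially, uniformly over
admissible patterns, is exponentially stabilizing.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $A^m\vx_N-A^N\vx_m=\sum_{m\le j<N}A^{m+N-1-j}Bu_j$. The exponents are at
most $N-1$, and $(d-1)+(N-1)=n-2$, so $c\,\eta(A)$ annihilates the sum.

(ii) The coefficient of $u_j$ in $cA^{d+l}\vx_N$ is $cA^{n-1+l-j}B$. It is $1$ for $j=l$
and $0$ for $j>l$, so the equations are triangular.

(iii) The rows $c,cA,\dots,cA^{n-1}$ are independent. For $N\le t<n$ we have
$cA^t\vx(k)=\ell_{\vx(k)}(z^{t-N})$. For $t<N\le k$ we have
$cA^t\vx(k)=\ell_{\vx(k-N+t)}(1)$. The first $N$ states are bounded by a multiple of
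$\|\vx(0)\|$ because the law is linear.
\end{proof}

\section{Control Packet Design by Orthogonal Projection}
\label{sec:design}

We look for an inner product in which every admissible burst acts as an isometry
followed by an orthogonal projection. Its weight solves a moment problem, for which we
use the familiar exponential form of maximum-entropy solutions, see, e.g.,
\cite{Geo06}. We identify $\theta$ with $z=e^{\ii\theta}$, and integrals without limits
are over $[-\pi,\pi]$. Let $N<\min\{n,L\}$. Let $\mathcal P$ be the space of real
polynomials of degree less than $d$, and let $\mathcal W$ be the real span of the
monomials $z^t$ with $-(d-1)\le t\le L-N-1$.

\begin{lem}[Packet Design]
\label{lem:design}
Assume that no nonzero $w\in\mathcal W$ satisfies $\re(wa)\ge0$ on the whole unit circle.
Then the following steps define an exponentially stabilizing linear law.
\begin{enumerate}
\item Find a minimizer $w_*\in\mathcal W$ of $\int e^{-\re(wa)}d\theta$, and set
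$\omega\eq e^{-\re(w_*a)}$.
\item On real Laurent polynomials, use the inner product
$\langle p,q\rangle\eq\int p\,\bar q\,\omega\,d\theta$.
\item Given $\vx$, find $p_{\vx}\in\mathcal P$ with
$\ell_{\vx}(\eta)=\langle\eta,p_{\vx}\rangle$ for all $\eta\in\mathcal P$.
\item Send the packet for which $cA^t\vx_N=\langle z^t,p_{\vx}\rangle$, $d\le t<n$.
\end{enumerate}
\end{lem}

\begin{proof}
The objective in step (i) is convex and, by assumption, tends to infinity along every
ray. Hence $w_*$ exists. The weight $\omega$ is positive and even in $\theta$.
Stationarity gives the real part, and evenness the imaginary part, of
\begin{equation}
 \label{eq:orth}
 \int z^ta(z)\,\omega\,d\theta=0,\qquad -(d-1)\le t\le L-N-1 .
\end{equation}

The equality in step (iv) also holds for $0\le t<d$, by Lemma~\ref{lem:red}(i) with
$m=0$. The sequence $cA^t\vx_N$ obeys the recurrence with characteristic polynomial $a$.
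By \eqref{eq:orth}, $\langle z^sa,p_{\vx}\rangle=0$ for $0\le s\le L-N-1$, so
$\langle z^t,p_{\vx}\rangle$ obeys the same recurrence up to $t=L+d-1$. The two
sequences therefore agree for $0\le t\le L+d-1$. For $1\le m\le L$ and
$\eta\in\mathcal P$, Lemma~\ref{lem:red}(i) now gives
$\ell_{\vx_m}(\eta)=\langle z^m\eta,p_{\vx}\rangle=\langle\eta,z^{-m}p_{\vx}\rangle$.
That is,
\[
 p_{\vx_m}=\Pi(z^{-m}p_{\vx}),
\]
where $\Pi$ is the orthogonal projection onto $\mathcal P$.

Each map $p\mapsto\Pi(z^{-m}p)$ has norm at most one. It preserves the norm of $p\ne0$
only if $z^{-m}p\in\mathcal P$, and then it lowers the degree. Hence each of the finitely
many products of $d$ such maps has norm less than one. Lemma~\ref{lem:red}(iii)
completes the proof.
\end{proof}

The assumption of this lemma can be verified by following the phase of $wa$.

\begin{thm}[Sufficient Length]
\label{thm:upper}
Let $E$ be an open subset of the unit circle that has $\kappa<\infty$ components and
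contains all poles of modulus one. Put
\[
 \nu_E\eq\frac1{2\pi}\Bigl(L|E|+\int_{E^c}D\,d\theta\Bigr).
\]
Then every length $N>\nu_E+\kappa-1$ admits an exponentially stabilizing linear law.
\end{thm}

\begin{proof}
We may assume $N<\min\{n,L\}$. Suppose first that all $|\lambda_j|>1$, so that
$\int D\,d\theta=2\pi n$. Let $w\in\mathcal W$ be nonzero with $\re(wa)\ge0$. By
Lemma~\ref{lem:design}, it suffices to deduce $N\le\nu_E+\kappa-1$.

The polynomial $z^{d-1}w$ has zeros $\alpha_1,\dots,\alpha_s$ with
$s\le S\eq L+n-2N-2$. Away from its zeros on the circle, let
$\psi(\theta)\in[-\pi/2,\pi/2]$ be the argument of $wa$. Since
\[
 2\frac{d}{d\theta}\arg(e^{\ii\theta}-\alpha)=1+\frac{1-|\alpha|^2}{|e^{\ii\theta}-\alpha|^2}
 \qquad\text{and}\qquad n+S-2(d-1)=L,
\]
we obtain
\[
 2\psi'+D-L=-(S-s)+\sum_{j=1}^s\frac{1-|\alpha_j|^2}{|e^{\ii\theta}-\alpha_j|^2}.
\]
A zero off the circle contributes a term of $L^1$ norm $2\pi$. A zero on the circle
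contributes nothing to this sum, and $2\psi$ jumps there by at most $2\pi$. So the signed
measure $\tau\eq2\,d\psi+(D-L)\,d\theta$, jumps included, has total variation at most
$2\pi S$.

The measure $d\psi$ has total mass zero, and its mass on each component of $E$ lies in
$[-\pi,\pi]$. Thus $\tau(E)-\tau(E^c)\le2\pi S$ gives
\[
 2\pi(n+L-2\nu_E)=\int_E(D-L)\,d\theta-\int_{E^c}(D-L)\,d\theta\le2\pi S+4\pi\kappa,
\]
which is $N\le\nu_E+\kappa-1$.

If some poles have modulus one, consider $(rA,rB)$ with $r>1$. As $r\downarrow1$, its
group delay tends to $D$ uniformly on $E^c$. The strict inequality for $N$ thus persists
for some $r>1$, and $(rA,rB)$ has an exponentially stabilizing law $u_m=K_m\vx$. The
substitution $\vx(k)\mapsto r^k\vx(k)$, $u(k)\mapsto r^ku(k)$ shows that
$u_m=r^{-m}K_m\vx$ exponentially stabilizes $(A,B)$.
\end{proof}

\begin{rem}
As in \cite{NQO12}, a whole feasible set of packets is stabilizing. If $\vu=K\vx$ is
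exponentially stabilizing, some fixed number of arrivals always halves $\|\vx\|$. Over
these boundedly many steps, packets with $\|\vu-K\vx\|^2\le\epsilon\|\vx\|^2$ change the
state by $O(\sqrt\epsilon)$ times its initial norm. So for small $\epsilon$ any such
packets are stabilizing, including those found by OMP.
\end{rem}

\section{Destabilizing Dropout Patterns}
\label{sec:converse}

For a function $g$ on the unit circle with Fourier coefficients $\hat g(m)$, let
$\wn{g}\eq\sum_m|\hat g(m)|$. This norm is submultiplicative. The next lemma turns a
rational approximation of the constant $1$ into a strategy for the channel.

\begin{lem}[Instability Certificate]
\label{lem:cert}
Let $N<n$. Let $b$ and $q$ be complex polynomials with $b(0)=q(0)=1$, $\deg q<d$ and
$\deg b<L+d$. Suppose that $a$ divides $b$, that $q$ has no zero in $|z|\le1$, and that
$\wn{b/q-1}\le1$. Then no packet law of length $N$ is stabilizing.
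\end{lem}

\begin{proof}
Define the seminorm
\[
 V(\vx)\eq\max\{|\ell_{\vx}(\eta)|:\ \deg\eta<d,\ \wn{\eta/q}\le1\},
\]
with $\eta$ complex. It is not identically zero, since $A$ is invertible. We claim that,
whatever packet arrives at state $\vx$,
\begin{equation}
 \label{eq:V}
 \max_{1\le m\le L}V(\vx_m)\ge V(\vx).
\end{equation}

Let $\eta$ attain $V(\vx)$, and put $\xi\eq\eta-\eta(0)b$. Then
\[
 \xi/q=\bigl(\eta/q-\eta(0)\bigr)-\eta(0)\,(b/q-1).
\]
The first bracket has norm $\wn{\eta/q}-|\eta(0)|$. Hence
$\xi/q=\sum_{m\ge1}\xi_mz^m$ with $\sum_m|\xi_m|\le1$. Set $\eta_m\eq\xi_mq$ for
$1\le m<L$, and
\[
 \eta_L\eq z^{-L}\Bigl(\xi-\sum_{m=1}^{L-1}\xi_mz^mq\Bigr)=q\sum_{m\ge L}\xi_mz^{m-L}.
\]
All $\eta_m$ are polynomials of degree less than $d$. They satisfy
$\xi=\sum_{m=1}^Lz^m\eta_m$ and $\sum_{m=1}^L\wn{\eta_m/q}\le1$. Since $b(A)=0$,
Lemma~\ref{lem:red}(i) gives
\[
 \ell_{\vx}(\eta)=c\,\eta(A)\vx_N=c\,\xi(A)\vx_N=\sum_{m=1}^L\ell_{\vx_m}(\eta_m),
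\]
and \eqref{eq:V} follows.

Now fix a packet law and a state with $V(\vx(0))>0$. The packet that arrives at $k_j$
does not depend on later dropouts. We may therefore choose $k_{j+1}-k_j$ inductively as
a maximizer in \eqref{eq:V}. The resulting pattern is admissible, and
$V(\vx(k_j))\ge V(\vx(0))$ for all $j$.
\end{proof}

When $d=1$, the certificate is also necessary.

\begin{cor}[Exact Test]
\label{cor:exact}
Let $n\ge2$. Then $N^\star(L)=n$ if and only if $a$ divides a real polynomial
$1+b_1z+\dots+b_Lz^L$ with $\sum_{m=1}^L|b_m|\le1$.
\end{cor}

\begin{proof}
Take $N=n-1$; shorter packets can be padded with zeros. If the polynomial exists, apply
Lemma~\ref{lem:cert} with $q=1$. Otherwise, in $\R[z]/(a)$ the element $1$ lies outside
the convex hull of $\pm z,\dots,\pm z^L$. So some linear functional $g$ on this space has
$g(1)=1$ and $|g(z^m)|<1$ for $1\le m\le L$. By Lemma~\ref{lem:red}(ii), a linear law
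achieves $cA^t\vx_N=g(z^t)\ell_{\vx}(1)$ for $t<n$, and hence for all $t$. Then
$\ell_{\vx_m}(1)=g(z^m)\ell_{\vx}(1)$, and Lemma~\ref{lem:red}(iii) applies.
\end{proof}

For general $d$ we obtain certificates by Hankel-norm approximation of a phase function,
a device known from model reduction \cite{JonHel85}. Let $P_+$ and $P_-$ retain the
nonnegative and the negative Fourier modes. For bounded $\phi$, define
$T_\phi g\eq P_+(\phi g)$ and $H_\phi g\eq P_-(\phi g)$ on the Hardy space $H^2$. The
matrix of $H_\phi$ is $[\hat\phi(-j-l-1)]_{j,l\ge0}$. For a compact operator $X$, let
$\rk_\varepsilon X$ be the number of its singular values above $\varepsilon$. This is
also the least rank of an operator within distance $\varepsilon$ of $X$. We use three
classical facts, all of which can be found in \cite{Pel03}.
\begin{itemize}
\item[(F1)] (Kronecker) If $\phi$ is rational with no pole on the circle, then
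$\rk H_\phi$ is the number of its poles in the open unit disc, counted with multiplicity.
\item[(F2)] (Adamyan--Arov--Krein \cite{AAK71}) For such $\phi$ and $\varepsilon>0$, there
is a rational $g$ with $g(\infty)=0$ and at most $\rk_\varepsilon H_\phi$ poles, all in
the open disc, such that $\|H_{\phi-g}\|\le\varepsilon$.
\item[(F3)] If $U$ is continuous and $|U|=1$, then $H_U$ is compact, $T_U$ is Fredholm,
and $\dim\ker T_U^*-\dim\ker T_U$ is the winding number of $U$.
\end{itemize}
We also use the following bound, in the spirit of Boyd and Doyle \cite{BoyDoy87}:
\begin{equation}
 \label{eq:BD}
 \wn{P_-\phi}\le2\,\|H_\phi\|\rk H_\phi .
\end{equation}
It holds because the diagonal and the first superdiagonal of the matrix of $H_\phi$ list
the negative Fourier coefficients, and the absolute sum along each is at most the trace
norm.

\begin{lem}[Singular Value Bound]
\label{lem:aak}
Suppose that all $|\lambda_j|>1$. Let $\Theta$ be a finite Blaschke product with zeros
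$1/\lambda_1,\dots,1/\lambda_n$, and let $\phi\eq z^L/\Theta$. If
$0<\varepsilon\le1/(24n^2)$, then $N^\star(L)\ge n-\rk_\varepsilon H_\phi$.
\end{lem}

\begin{proof}
Let $r\eq\rk_\varepsilon H_\phi$ and let $N<n-r$, so that $d>r$. Take $g$ from (F2) and
put $\Delta\eq P_-\phi-g$. Then $H_\Delta$ has norm at most $\varepsilon$ and rank at most
$2n$, so $\wn{\Delta}\le4n\varepsilon$ by \eqref{eq:BD}. Likewise
$\wn{1/\phi}=\wn{\bar\Theta}\le1+2n\le3n$. Therefore
\[
 G\eq1-\Delta/\phi=z^{-L}\,\Theta\,(P_+\phi+g)
 \qquad\text{satisfies}\qquad \wn{G-1}\le\tfrac12 .
\]
In particular, $G$ has winding number zero and $\wn{\log G}\le\log2$.

The rational function $P_+\phi+g$ has no zeros or poles on the circle. Let
$\alpha_1,\dots,\alpha_s$ and $\beta_1,\dots,\beta_{r'}$ be its zeros and poles in the
disc. Then $r'\le r$, and $n+s=L+r'$ by the argument principle. Define
\[
 b(z)\eq\prod_{j=1}^n(1-z/\lambda_j)\prod_{j=1}^s(1-\alpha_jz),\qquad
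 q(z)\eq\prod_{j=1}^{r'}(1-\beta_jz),\qquad
 G_-(z)\eq\frac{b(1/z)}{q(1/z)} .
\]
The quotient $G/G_-$ has no zeros or poles in $|z|\le1$. The function $G_-$ has none in
$|z|\ge1$, and $G_-(\infty)=1$. Hence $G_-=\exp(P_-\log G)$, and
\[
 \wn{b/q-1}=\wn{G_--1}\le e^{\log2}-1=1 .
\]
Since $\deg q\le r<d$ and $\deg b\le L+r<L+d$, Lemma~\ref{lem:cert} excludes length $N$.
\end{proof}

\section{Low-Rank Approximation}
\label{sec:rank}

It remains to count singular values. The count will be an area in the time--frequency
plane, as for the time- and band-limiting operators of Landau and Widom \cite{LanWid80}.
To make it uniform in the plant, we deform the circle into lenses adapted to the sign of
$D-L$, an idea taken from steepest descent \cite{DeiZho93}.

We first set aside the poles that are extremely close to the circle. For $\lambda>1$ and
$0<\alpha<\pi$, direct integration gives
\begin{equation}
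 \label{eq:tail}
 \frac1{2\pi}\int_{\alpha\le|\theta|\le\pi}\frac{\lambda^2-1}{|\lambda-e^{\ii\theta}|^2}\,d\theta
 =\frac2\pi\arctan\Bigl(\frac{\lambda-1}{\lambda+1}\cot\frac\alpha2\Bigr)
 \le\frac{2\log\lambda}{\pi\alpha}.
\end{equation}
Call $\lambda_j$ \emph{far} if $|\lambda_j|\ge1+R^{-3}$, and \emph{near} otherwise. Let
$n_0$, $D_0$ and $\nu_0$ be defined as $n$, $D$ and $\nu(L)$, using only the far poles.
The quantities $R$, $\rho$ and $J$ are unchanged. Let $E_1$ be the union of the open arcs
of half-length $R^{-2}$ centered at the arguments of the near poles. By \eqref{eq:tail}
and rotation,
\begin{equation}
 \label{eq:near}
 \frac{L|E_1|}{2\pi}\le1,\qquad \frac1{2\pi}\int_{E_1^c}(D-D_0)\,d\theta\le1,
 \qquad\text{and so}\qquad \nu_0\le\nu(L)\le\nu_0+2 .
\end{equation}
Every component of $E_1$ contains an arc of length $R^{-3}$ on which $\rho\le2R^{-3}$.
Hence $E_1$ has at most $2J$ components.

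Extend $f\eq D_0-L$ to complex arguments by
\[
 f(\zeta)=\sum_{\lambda_j\ \mathrm{far}}
 \frac{|\lambda_j|^2-1}{(\lambda_j-e^{\ii\zeta})(\bar\lambda_j-e^{-\ii\zeta})}-L .
\]
If $\theta$ is real and $|\zeta-\theta|\le\rho(\theta)/4$, then
$|e^{\pm\ii\zeta}-e^{\pm\ii\theta}|\le\rho(\theta)/2\le|\lambda_j-e^{\ii\theta}|/2$ for
each far pole. The modulus of each summand is then at most four times its value at
$\theta$, and that value is at most $3R^3$. Thus
\begin{equation}
 \label{eq:fbound}
 \text{$f$ is analytic and $|f|\le12R^4$ on the disc $|\zeta-\theta|\le\rho(\theta)/4$.}
\end{equation}

\begin{lem}[Lenses]
\label{lem:lens}
The interval $[-\pi,\pi]$ can be cut into at most $CJ\log R$ pieces, and one can choose a
union $E_0$ of open pieces and a piecewise smooth $1$-Lipschitz function $y\ge0$ that
vanishes at the ends of all pieces, so that the following hold.
\begin{enumerate}
\item If $\theta$ is interior to a piece and $0\le t\le y(\theta)$, then $f$ is analytic
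at $\theta+\ii t$. Moreover, $\re f(\theta+\ii t)\ge-1$ if $\theta\in E_0$, and
$\re f(\theta+\ii t)\le1$ if $\theta\notin E_0$.
\item For $T\ge2$, we have $\int d\theta/\max\{y(\theta),1/T\}\le CJ\log R\,\log T$.
\end{enumerate}
\end{lem}

\begin{proof}
Divide $[-\pi,\pi]$ into $\lceil10J\rceil$ intervals $I$ with $\int_Id\theta/\rho\le1/10$.
Let $\theta_I$ be the midpoint of $I$. Since $\rho$ is $1$-Lipschitz,
$|I|\le\rho(\theta_I)/8$. By \eqref{eq:fbound} and Taylor expansion, there is a nonzero
real polynomial $p$ of degree at most $C\log R$ with $|f-p|\le1$ on
$|\zeta-\theta_I|\le|I|$.

Let $s_1,s_2,\dots$ list the two ends of $I$ and the real parts of all zeros of $p$, with
multiplicity. Cut $I$ at those $s_l$ that lie in it, and put a piece into $E_0$ if $p>0$
on its interior. On $I$, define
\[
 y(\theta)\eq\Bigl(\sum_l\frac1{|\theta-s_l|}\Bigr)^{-1}.
\]
This function vanishes at the cuts. It satisfies $y\le|I|/4$ and
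$|y'|\le y^2\sum_l|\theta-s_l|^{-2}\le1$. The segment from $\theta$ to
$\theta+\ii y(\theta)$ lies in $|\zeta-\theta_I|\le|I|$, and $|p'/p|\le1/y(\theta)$ on it.
So $\arg p$ varies there by at most $1<\pi/2$, and $\re p$ keeps the sign of $p(\theta)$.
This proves (i).

For (ii), note that $1/\max\{y,1/T\}\le\sum_l\min\{|\theta-s_l|^{-1},T\}$. Each of these
at most $C\log R$ terms has integral at most $C\log T$ over $I$.
\end{proof}

\begin{lem}[Rank Estimate]
\label{lem:rank}
Let $\Theta_0$ be a finite Blaschke product whose zeros are the reciprocals of the far
poles, and let $\phi\eq z^L/\Theta_0$. With $\varepsilon\eq2R^{-6}$,
\[
 \rk_{2\varepsilon}H_\phi\le n_0-\nu_0+CJ\log^3R .
\]
\end{lem}

\begin{proof}
The far poles are invariant under conjugation, so the phase of $\phi$ has derivative
$L-D_0=-f$. We write this phase as a difference of two nondecreasing functions. Define
continuous $\psi_1,\psi_2$ by
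\[
 \psi_1'=s+f\,1_{E_0},\qquad \psi_2'=s-f\,1_{E_0^c},
\]
where $s\in[1,2)$ makes $\mu\eq\frac1{2\pi}\int\psi_1'\,d\theta$ an integer. For suitable
constants of integration, $U_1\eq e^{\ii\psi_1}$ and $U_2\eq e^{\ii\psi_2}$ are continuous
on the circle and $\phi=U_2\bar U_1$. The winding number of $U_1$ is
\[
 \mu\le2+\frac1{2\pi}\int\max\{f,0\}\,d\theta=2+n_0-\nu_0 .
\]

The identity $H_\phi g=H_{U_2}T_{\bar U_1}g+P_-(U_2H_{\bar U_1}g)$ gives
\[
 \rk_{2\varepsilon}H_\phi\le\rk_\varepsilon H_{U_2}+\rk_\varepsilon H_{\bar U_1}.
\]
Next, $T_{U_1}^*T_{U_1}=I-H_{U_1}^*H_{U_1}$ and
$T_{U_1}T_{U_1}^*=I-H_{\bar U_1}^*H_{\bar U_1}$. These operators have the same nonzero
eigenvalues, with multiplicity. By (F3), the kernel of the second has dimension larger by
$\mu$. Hence $\rk_\varepsilon H_{\bar U_1}=\mu+\rk_\varepsilon H_{U_1}$. It now suffices to
prove
\begin{equation}
 \label{eq:goal}
 \rk_\varepsilon H_U\le CJ\log^3R\qquad\text{for }U=e^{\ii\psi}\in\{U_1,U_2\}.
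\end{equation}

Let $T\eq R^{24}$, and let $X$ be the leading $T\times T$ block of the matrix of $H_U$.
Since $|\psi'|\le13R^4$, Parseval's identity bounds the squared Hilbert--Schmidt norm of
the remaining entries by
\[
 \sum_{m>T}m\,|\hat U(-m)|^2\le169R^8/T\le R^{-12},
\]
where we used $R\ge4$. So $X$ is within $\varepsilon/2$ of $H_U$.

Over each piece of Lemma~\ref{lem:lens}, $\psi$ continues analytically to the lens
$\{\theta+\ii t:0\le t\le y(\theta)\}$. There $\re\psi'\ge0$, because $s\ge1$.
Integrating vertically gives $\im\psi\ge0$, so $|U|\le1$ on the lens. Apply Cauchy's
theorem on each lens to $\hat U(-m)=\frac1{2\pi}\int Ue^{\ii m\theta}d\theta$. With
$\zeta(\theta)\eq\theta+\ii y(\theta)$, this yields
\begin{equation}
 \label{eq:X}
 X=\int\vv(\zeta(\theta))\,\vv(\zeta(\theta))^\top\sigma(\theta)\,d\theta,\qquad
 \vv(\zeta)\eq[1,e^{\ii\zeta},\dots,e^{\ii(T-1)\zeta}]^\top,
\end{equation}
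where $\sigma=U(\zeta)e^{\ii\zeta}\zeta'/(2\pi)$ has modulus at most one.

Put $Y\eq\max\{y,1/T\}$. By Lemma~\ref{lem:lens}(ii), $[-\pi,\pi]$ splits into at most
$CJ\log^2R$ intervals on each of which $\int d\theta/Y\le1/4$. Consider one of them, with
midpoint $\theta_0$. Since $y$ and $Y$ are $1$-Lipschitz,
$|\zeta(\theta)-\zeta(\theta_0)|\le Y(\theta_0)/2$ on this interval. On the disc of radius
$Y(\theta_0)$ about $\zeta(\theta_0)$ we have $\im\zeta\ge-1/T$, and hence
$\|\vv(\zeta)\|\le e\sqrt T$. By Cauchy's estimates, the first $Q$ terms of the Taylor
series of $\vv$ at $\zeta(\theta_0)$ approximate $\vv(\zeta(\theta))$ within
$2^{1-Q}e\sqrt T$ on the interval.

Make this replacement in the left factor of \eqref{eq:X}, on every interval. The columns
of the new matrix lie in the span of the Taylor coefficients used, so its rank is at most
$CQJ\log^2R$. Its distance from $X$ is at most $2\pi\cdot2^{1-Q}eT$, which is below
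$\varepsilon/2$ for some $Q\le C\log R$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $J\ge2\pi$, so additive constants can be absorbed in the error terms.

For the upper bound, apply Theorem~\ref{thm:upper} to $E\eq E_0\cup E_1$, which has at
most $CJ\log R$ components. By Lemma~\ref{lem:lens}(i), $L\le\min\{D_0,L\}+1$ on $E_0$,
and $D_0\le\min\{D_0,L\}+1$ almost everywhere off $E_0$. With \eqref{eq:near}, this gives
$\nu_E\le\nu_0+3\le\nu(L)+3$.

For the lower bound we may assume $n_0\ge1$, since otherwise $\nu(L)\le2$. A stabilizing
law for the plant gives one for the subsystem of far poles. In Lemma~\ref{lem:rank} we
have $2\varepsilon\le R^{-5}\le1/(24n_0^2)$. Applying Lemma~\ref{lem:aak} to this
subsystem, we get
\[
 N^\star(L)\ge n_0-\rk_{2\varepsilon}H_\phi\ge\nu_0-CJ\log^3R\ge\nu(L)-2-CJ\log^3R .
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
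Use Theorem~\ref{thm:upper} with $E=(-\alpha,\alpha)$ and $\kappa=1$. By \eqref{eq:tail},
$\nu_E\le L\alpha/\pi+2h/(\pi\alpha)$. For $\alpha=\sqrt{2h/L}\in(0,\pi)$ this bound
equals $\frac2\pi\sqrt{2hL}$. If $h=0$, take $\alpha$ small instead. If
$\sqrt{2h/L}\ge\pi$, then $N>L$, which always suffices.

For sharpness, take $a(z)=(z-e^{h/L})^L$. Its group delay is
\[
 D(\theta)=\frac{L\sinh(h/L)}{\cosh(h/L)-\cos\theta},
\]
so $D(t/\sqrt L)/L\to2h/t^2$ for $t\ne0$. By Fatou's lemma,
\[
 \liminf_{L\to\infty}\frac{\nu(L)}{\sqrt L}
 \ge\frac1{2\pi}\int_{-\infty}^{\infty}\min\{1,2h/t^2\}\,dt=\frac2\pi\sqrt{2h}.
\]
The poles are real and $R=2L+2$, so Theorem~\ref{thm:main} gives
$N^\star(L)\ge\nu(L)-C\log^4(2L+2)$.
\end{proof}

\begin{rem}
\label{rem:hold}
Suppose that an empty buffer repeats the last input. Then the increments $u(k)-u(k-1)$
obey \eqref{eq:buffer}. They drive a system with state $(\vx(k),u(k-1))$, which is
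reachable because $A$ is invertible, and which has one more pole, at $1$. This state
tends to zero exactly when $\vx(k)$ does. Hence the bounds on $N^\star(L)$ in
Theorem~\ref{thm:main} and Corollary~\ref{cor:sqrt} carry over, with the extra pole
included in $R$ and $J$. The quantities $D$, $\nu$ and $h$ do not change.
\end{rem}

\section{Examples}
\label{sec:examples}

\emph{A repeated pole.} For $a(z)=(z-2)^n$ we have $J=2\pi$ and
$D(\theta)=3n/(5-4\cos\theta)\in[n/3,3n]$. If $L\le n/3$, then $\nu(L)=L$, and no
controller improves on the horizon $N=L$ by more than $O(\log^3n)$ entries. If $L=n$,
then $D>L$ exactly on $|\theta|<\pi/3$, and \eqref{eq:tail} gives $\nu(n)=n/3+n/3$.
Theorems~\ref{thm:main} and~\ref{thm:upper} yield
\[
 \tfrac23n-O(\log^3n)\le N^\star(n)\le\tfrac23n+1 .
\]

\emph{One dropout too many.} Let $n=L=N+1$, so that $N$ consecutive packets may be lost,
and write $a(z)=z^n+a_{n-1}z^{n-1}+\dots+a_0$. By Corollary~\ref{cor:exact}, a
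stabilizing law of length $N$ exists if and only if
\[
 |a_0|<1+|a_1|+\dots+|a_{n-1}| .
\]
This fails on a nonempty open set of plants. With the buffer \eqref{eq:buffer}, the
dropout bound in \cite[Theorem~2.1]{NQO12} must therefore be read as $N-1$, however the
packets are designed.

The condition also fails for $a(z)=z^L-1$. This plant has $N^\star(L)=L$, $\nu(L)=0$ and
$J\le CL\log R$. So the dependence on $J$ in the upper bound of Theorem~\ref{thm:main} is
optimal up to logarithmic factors.

\emph{The plant of \cite{NQO12}.} Its unstable poles, as printed, are $-1.4396$ and
$1.0808\pm0.6664\,\ii$. They give $a(z)\approx z^3-0.7220z^2-1.4996z+2.3209$. The solution
of the associated recurrence that starts with $1,\ 0.62,\ 0.81$ continues with two values
in $(-0.81,-0.80)$. This provides the functional $g$ in the proof of
Corollary~\ref{cor:exact} for $L=4$. On the other hand, $(1+0.65z+0.73z^2)\,a(z)$ has
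constant term above $2.32$, while the moduli of its other coefficients sum to less than
$1.43$. Hence packets of length two can withstand three consecutive dropouts but not four,
and $N^\star(L)=3$ for all $L\ge5$.

\end{document}
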